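# On the consistency of skewness estimators of the number of principal components

Claude

*Autonomous unpublished manuscript*

## Summary

Jung, Lee & Ahn (2018) estimate the number $m$ of principal components by testing the skewness of squared residual lengths, and prove consistency when the dimension $d$ tends to infinity before the sample size $n$. We give necessary and sufficient conditions for consistency when $d$ and $n$ grow together. Consistency throughout their model, with $m\ge1$, holds exactly when $n^2=O(d)$. For regular noise spectra the threshold falls to $d/n^{5/3}\to\infty$, and we find the limiting probability of correct selection on both sides of it. These results need only six moments. They extend to weak components, down to a threshold whose constant is determined. For the triples test, whose consistency was left open, the $n^{5/3}$ threshold holds if the leading scores are normal, and consistency can fail otherwise. For normal data we allow any $m=o(n)$ and obtain the whole limiting distribution of the estimator.

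*Some key words:* High dimension low sample size; Phase transition; Principal component analysis; Skewness test; Triples test; Weak factor.

## 1. Introduction

A principal component analysis requires a decision on how many components carry signal. Let the rows of the $n\times d$ matrix $\mathcal X=[X_1,\ldots,X_n]^{\mathrm T}$ be independent and identically distributed, with mean zero and covariance matrix $\sum_{i=1}^d\lambda_iu_iu_i^{\mathrm T}$, where $\lambda_1\ge\cdots\ge\lambda_d$. The first $m$ variances are large, the others represent noise, and $m$ is to be estimated.

Most estimators for large $d$ are functions of the sample eigenvalues (Bai & Ng, 2002; Onatski, 2010; Ahn & Horenstein, 2013). Jung et al. (2018) use the individual observations instead. They remove $k$ sample components from each observation and test the squared residual lengths for right-skewness. The estimate is the first $k$ at which the test does not reject. For fixed $m$ and

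$$\lambda_i=\sigma_i^2d\quad(i=1,\ldots,m),\qquad \sigma_1^2>\cdots>\sigma_m^2>0,\tag{1}$$

their Theorem 3 states that the version $\hat m_D$ based on the sample skewness satisfies

$$\lim_{n\to\infty}\lim_{d\to\infty}\operatorname{pr}(\hat m_D=m)=1\tag{2}$$

at every fixed level. The iterated limit does not say how large $d$ must be for a given $n$, and it does not cover weaker or more numerous components. Their second estimator $\hat m_R$, based on the triples test, is shown to be consistent only empirically. We know of no later result on these questions.

We address them by finding the distributions of the test statistics in the joint limit. Theorem 1 does so for the sample skewness, with no assumed relation between $d$ and $n$, and Corollary 2 deduces the sharp form of (2). Theorem 2 gives the limiting probability of correct selection and the critical size of the weakest component. Theorem 3 treats the triples test. Theorem 4 allows $m=o(n)$ for normal data, where the critical quantity becomes $m^2d^3/n^5$.

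Section 4 relates these results to other methods. All proofs are in the Supplementary material that follows it.

## 2. Sequential skewness tests

### 2.1. Test statistics

Let $\hat u_1,\hat u_2,\ldots$ be the ordered eigenvectors of $n^{-1}\mathcal X^{\mathrm T}\mathcal X$, and put

$$R_j(k)=d^{-1}\Big\|X_j-\sum_{i=1}^k\hat u_i\hat u_i^{\mathrm T}X_j\Big\|_2^2\qquad(j=1,\ldots,n).$$

The hypothesis $H_k:m=k$ is tested by a p-value $p_k$ computed from $R_1(k),\ldots,R_n(k)$. For a fixed $\alpha\in(0,1)$, the estimator is $\hat m=\min\{k<n:p_k>\alpha\}$, or $n$ if there is no such $k$. We write $q_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

The estimator $\hat m_D$ uses the sample skewness $b_k$ of the $R_j(k)$, which is the third central sample moment divided by the $3/2$ power of the second. The p-value of D'Agostino (1970) is $p_k^D=1-\Phi\{\delta_n\operatorname{arsinh}(b_k/\delta_n')\}$, where the constants satisfy $\delta_n\to\infty$ and $\delta_n/\delta_n'\sim(n/6)^{1/2}$. Hence

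$$p_k^D\le\alpha\iff(n/6)^{1/2}b_k\ge q_\alpha+o(1),\tag{3}$$

where the $o(1)$ term depends only on $n$ and $\alpha$.

The estimator $\hat m_R$ uses the triples test of Randles et al. (1980). Let $U_k$ be the average of $\operatorname{sign}\{R_i(k)+R_j(k)-2R_l(k)\}$ over ordered triples of distinct indices, and let $U_{k,j}$ be the average over those containing $j$. Then $p_k^R=1-\Phi(n^{1/2}U_k/\hat\varsigma_k)$, where the variance estimator has the form

$$\hat\varsigma_k^2=9n^{-1}\sum_{j=1}^n(U_{k,j}-U_k)^2+O(n^{-1}).\tag{4}$$

### 2.2. Motivation

A heuristic calculation shows where the threshold comes from. Take normal data with unit noise variances. Up to an additive constant, $dR_j(m)$ behaves like

$$(2d)^{1/2}N-(d/n)\chi_m^2,$$

where $N$ is standard normal and the two terms are independent. The first term is accumulated noise. The second is the overfitting effect found by Jung et al. (2018, Theorem 2), and it is the only one that survives in their limit.

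The left-skewness can be detected even when the first term dominates. It is then of order $md^{3/2}/n^3$, whereas the sampling error of $b_m$ is of order $n^{-1/2}$. The two balance when $m^2d^3\asymp n^5$.

### 2.3. Example

For normal data with unit noise variances, fixed $m$ and (1), Theorem 2 gives

$$\operatorname{pr}(\hat m_D=m)=\Phi\Big\{q_\alpha+\frac{2}{\sqrt3}\Big(\frac{md^{3/2}}{n^{5/2}}-\frac{n^{1/2}}{d^{1/2}}\Big)\Big\}+o(1)$$

as $d,n\to\infty$ in any manner. With $m=1$, $d=10^4$ and $\alpha=0.1$, the leading term equals $1.00$, $0.89$ and $0.78$ for $n=100$, $500$ and $2000$. Thus, at a fixed level, adding observations lowers the asymptotic probability of a correct answer.

## 3. Null and alternative distributions in the joint limit

### 3.1. Models

All limits are taken as $n\to\infty$. The dimension, the eigenvalues and the distribution of the data may depend on $n$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Write $X_j=\sum_i\lambda_i^{1/2}u_iz_{ij}$ and

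$$\xi_{ij}=z_{ij}^2-1,\quad v_i=E(\xi_{ij}^2),\quad\kappa_i=E(\xi_{ij}^3),\quad T_k=\sum_{i>k}\lambda_i,\quad s_k^2=\sum_{i>k}\lambda_i^2.$$

We always assume $\lambda_{m+1}>0$.

*Condition 1.* The $z_{ij}$ are independent, with mean zero, variance one and laws not depending on $j$. Moreover $v_i\ge c$, and the variables $z_{ij}^6$ are uniformly integrable.

*Condition 2.* The number $m\ge0$ is fixed. If $m\ge1$, then $\liminf\lambda_k/\lambda_{k+1}>1$ for $k=1,\ldots,m$, and $n^{1/6}\lambda_m/s_m\to\infty$.

When $s_m^2\asymp d$, Condition 2 admits any $\lambda_m$ of larger order than $d^{1/2}n^{-1/6}$, whereas (1) requires order $d$. The next condition is used for explicit formulae.

*Condition 3.* We have $d\to\infty$, $\sum_{i>m}\lambda_i^q\asymp d$ for $q=1,2,3$, and $\kappa_i\ge c$ for $i\le m$. Either $n=O(d)$, or $\kappa_i\ge c$ for all $i$.

We call the model of Jung et al. (2018) the *pervasive model*. Its assumptions are as follows.

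- The scores have laws not depending on $d$ or $n$. They satisfy Condition 1, with bounded sixth moments in place of uniform integrability.
- The number $m$ is fixed, (1) holds, and $\kappa_i>0$ for $i\le m$.
- As $d\to\infty$, $T_m/d$ and $s_m^2/d$ have positive finite limits, and $\sum_{i>m}\lambda_i^{2+\delta}=o(d^{1+\delta/2})$ for some $\delta\in(0,1]$.

### 3.2. The case of the skewness test

Put $c_{ik}=-T_k/n$ for $i\le k$ and $c_{ik}=\lambda_i$ for $i>k$. The proofs show that $dR_j(k)$ behaves like a constant plus $\sum_ic_{ik}\xi_{ij}$. We therefore define

$$\omega_k^2=\sum_ic_{ik}^2v_i,\qquad\gamma_k=\omega_k^{-3}\sum_ic_{ik}^3\kappa_i,\qquad L_k=\omega_k^{-3}\sum_i|c_{ik}|^3.$$

**Theorem 1.** *Assume Conditions 1 and 2, and let $0\le k\le m$.*

*(i) If $n^{1/2}L_k=O(1)$, then $(n/6)^{1/2}(b_k-\gamma_k)\to N(0,1)$ in distribution.*

*(ii) If $n^{1/2}L_k\to\infty$, then $b_k=\gamma_k+o_p(L_k)$.*

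*Condition 2 is not needed for $k=0$. If $\sum_{i>m}\lambda_i^3=o(\omega_k^3L_k)$, bounded sixth moments suffice for the scores with $i>m$.*

The theorem covers both the null case $k=m$ and the alternatives $k<m$. It determines the outcome of each test unless the positive and negative terms of $\gamma_k$ nearly cancel.

**Corollary 1.** *Assume Conditions 1 and 2, and suppose $L_k=O(|\gamma_k|+n^{-1/2})$ for all $k\le m$. Then*

$$\operatorname{pr}(p_k^D\le\alpha)=\Phi\{(n/6)^{1/2}\gamma_k-q_\alpha\}+o(1)\qquad(k=0,\ldots,m).$$

*Hence $\hat m_D$ is consistent if and only if $n^{1/2}\gamma_k\to\infty$ for every $k<m$ and $n^{1/2}\gamma_m\to-\infty$.*

**Corollary 2.** *Let $d=d_n\to\infty$. Then $\operatorname{pr}(\hat m_D=m)\to1$ in every pervasive model with $m\ge1$ if and only if $n^2=O(d)$.*

Corollary 2 contains (2) for $m\ge1$, under the same assumptions. The models that force $n^2=O(d)$ have a noise variance of order close to $d^{1/2}$, and Condition 3 excludes them. Let $K_k=\kappa_1+\cdots+\kappa_k$, with $K_0=0$, and put

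$$\Delta=\Big(\frac n6\Big)^{1/2}\frac{K_m(T_m/n)^3-\sum_{i>m}\kappa_i\lambda_i^3}{(\sum_{i>m}v_i\lambda_i^2)^{3/2}},\qquad\lambda_*=\Big(\frac{K_{m-1}}{\kappa_m}\Big)^{1/3}\frac{T_m}{n}.$$

The ratio $\lambda_*/\lambda_m$ is taken to be zero when $m\le1$.

**Theorem 2.** *Assume Conditions 1–3.*

*(i) If $\limsup\lambda_*/\lambda_m<1$, then $\operatorname{pr}(\hat m_D<m)\to0$ and*

$$\operatorname{pr}(\hat m_D=m)=\Phi(q_\alpha+\Delta)+o(1).$$

*In this case $\hat m_D$ is consistent if and only if $m\ge1$ and $d/n^{5/3}\to\infty$.*

*(ii) If $\liminf\lambda_*/\lambda_m>1$, then $\operatorname{pr}(\hat m_D<m)\to1$.*

In case (i), the probability of correct selection tends to $0$ if $d\ll n$, and to $1-\alpha$ if $n\ll d\ll n^{5/3}$. For $m=0$ it tends to $1-\alpha$ whenever $d\gg n$, so (2) must be read with $m\ge1$. If $n=O(d)$ then $\Delta$ is bounded below, and a level tending to zero sufficiently slowly restores consistency.

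Part (ii) describes masking. The left-skewness created by removing $m-1$ components outweighs the right-skewness of the last one. For example, let $m\ge2$ and $\lambda_m\asymp d^{1/2}$. The estimator is then consistent for $n^{5/3}\ll d\ll n^2$, but underestimates $m$ for $d\gg n^2$.

The exponent $1/6$ in Condition 2 cannot be improved. Suppose Conditions 1 and 3 hold with $m=1$, $n=O(d)$ and $\lambda_1=O(n^{-1/6}s_1)$. Then $n^{1/2}L_0=O(1)$, and by Theorem 1(i) the hypothesis $H_0$ is accepted with probability bounded away from zero.

### 3.3. The case of the triples test

The kernel of the triples statistic is discontinuous, which is why (2) was not extended to it. Define

$$\rho=\tfrac16\{4\arcsin(1/6)-4\arcsin(1/3)+\arcsin(2/3)\}^{-1/2}\approx0.83.$$

**Theorem 3.** *(i) Assume Conditions 1 and 3, with $m$ fixed, (1) and $d/n\to\infty$. If the first $m$ scores are normal, then $\operatorname{pr}(\hat m_R<m)\to0$ and*

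$$\operatorname{pr}(\hat m_R=m)=\Phi(q_\alpha+\rho\Delta)+o(1).$$

*In particular, $\hat m_R$ is consistent if and only if $m\ge1$ and $d/n^{5/3}\to\infty$.*

*(ii) There is a pervasive model with $m=1$ and a bounded symmetric leading score in which $\operatorname{pr}(\hat m_R=0)\to1$ as $d,n\to\infty$ in any manner.*

The noise scores in part (i) need not be normal. Part (ii) shows that the analogue of (2) for the triples test is false under the original assumptions.

### 3.4. The case of a growing number of components

For normal data, $m$ may grow and the leading variances need not be separated. Here $\lambda_*=(m-1)^{1/3}T_m/n$, and we put

$$\beta=\frac{2}{\sqrt3}\,\frac{T_m^3}{n^{5/2}s_m^3}.$$

**Theorem 4.** *Let the data be normal, with $d/n\to\infty$, $0\le m=o(n)$, $\lambda_{m+1}=O(1)$ and $T_m\asymp d$. If $m\ge1$, assume $n^{1/6}d^{-1/2}\lambda_m\to\infty$.*

*(i) If $\limsup\lambda_*/\lambda_m<1$, then $\operatorname{pr}(\hat m_D<m)\to0$ and*

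$$\sup_{k\ge m}\big|\operatorname{pr}(\hat m_D\le k)-\Phi(q_\alpha+k\beta)\big|\to0,$$

*where $k$ runs over integers. In this case $\hat m_D$ is consistent if and only if $m^2d^3/n^5\to\infty$.*

*(ii) If $\liminf\lambda_*/\lambda_m>1$, then $\operatorname{pr}(\hat m_D<m)\to1$.*

A larger number of components therefore lowers the dimension required. Part (i) also gives the size of the error. If $n\ll d\ll n^{5/3}$ and $m$ is fixed, the estimator overshoots with probability tending to $\alpha$. When it does, the overshoot has the diverging order $n^{5/2}d^{-3/2}$.

## 4. Comparison with existing methods

Joint-limit consistency is known for several eigenvalue methods. Virta (2021) treats normal data with equal noise variances when $d/n$ tends to zero or infinity. Cai et al. (2020) develop limit theory for $o(n^{1/6})$ diverging spikes. Hu et al. (2020) give criteria that are consistent for $o(n^{1/3})$ spikes when the data are normal and $d\asymp n$. Fortin et al. (2022) construct tests for fixed $n$. Close in purpose to our work, Radojičić & Virta (2025) explain why an estimator based on data augmentation breaks down in high dimensions.

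None of these results covers the residual-length tests. Those depend on the diagonal entries of the residual Gram matrix, whose skewness is needed to accuracy $o_p(n^{-1/2})$. We do not claim that skewness estimators dominate eigenvalue methods, some of which detect weaker components than the thresholds above permit. We also leave open the boundary case $\lambda_*/\lambda_m\to1$, growing $m$ for nonnormal data, and weak components for the triples test.

## Supplementary material

For vectors, $\|\cdot\|_q$ is the unnormalized $\ell_q$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\operatorname{dg}A$ is the vector of diagonal entries. We use $\|\operatorname{dg}A\|_{3/2}\le\|\operatorname{dg}A\|_1\le\|A\|_*$. Inequalities between random quantities are understood to hold with probability tending to one.

### S1. Independent surrogates for the residual lengths

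In §§S1–S2, fix $k\le m$ and drop it from $T_k,s_k,\omega_k,\gamma_k,L_k$. Put

$$a_i=c_{ik}/\omega,\qquad Y_j=\sum_ia_i\xi_{ij},\qquad\ell=L+n^{-1/2},\qquad M=(n\ell)^{1/3}\ge n^{1/6}.$$

The $Y_j$ are independent and identically distributed, with first three moments $0$, $1$ and $\gamma$. Since $v_i\ge c$,

$$L\le C,\qquad|\gamma|\le CL,\qquad s\le C\omega,\qquad|a_i|\le L^{1/3}\le n^{-1/3}M.\tag{S1}$$

Uniform integrability is used only through the following property, which also holds under the alternative assumption in Theorem 1:

$$\sum_i|a_i|^3E(|\xi_{i1}|^3;\,|\xi_{i1}|>x_n)=o(\ell)\quad\text{whenever }x_n\to\infty.\tag{S2}$$

**Lemma S1.** *(a) There are events $\Omega_j$, each defined in the same way from the $j$th observation, such that $\operatorname{pr}(\bigcap_j\Omega_j)\to1$ and $E(Y_j^6;\Omega_j)\le Cn\ell^2$. In particular, $\|Y\|_6=O_p(M)$.*

*(b) The first three sample moments of the $Y_j$ are $(0,1,\gamma)+o_p(1)$. Their sample skewness satisfies the conclusions of Theorem 1.*

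*Proof.* Let $t=\sum_iE(|a_i\xi_{i1}|^3;|a_i\xi_{i1}|>\epsilon M)$. By (S1) and (S2), $t=o(\ell)$ for each fixed $\epsilon>0$. Choose $\epsilon\to0$ so slowly that $\epsilon M\to\infty$ and $t=o(\epsilon^3\ell)$. Let $\Omega_j=\{\max_i|a_i\xi_{ij}|\le\epsilon M\}$. Then $\sum_j\operatorname{pr}(\Omega_j^c)\le nt/(\epsilon M)^3\to0$.

Let $Y_j'$ be the sum over $i$ of the centred variables $a_i\xi_{ij}1(|a_i\xi_{ij}|\le\epsilon M)$. On $\Omega_j$, the difference $Y_j-Y_j'$ is a constant of size $O(t)$. The first three moments of $Y_j'$ are $0$, $1+O(t)$ and $\gamma+O(t)$. By additivity, its cumulant of order $q\in\{4,5,6\}$ is $O\{(\epsilon M)^{q-3}L\}$. Therefore

$$E(Y_j'^6)\le C(1+\epsilon^3n\ell^2),$$

which proves (a).

This bound also shows that the first three sample moments of the $Y_j'$ have variances $O(n^{-1}+\epsilon^3\ell^2)$. They therefore equal $(0,1,\gamma)+O_p(n^{-1/2})+o_p(\ell)$. This proves the first assertion of (b), and the second when $n^{1/2}L\to\infty$.

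If $n^{1/2}L=O(1)$, then $M\asymp n^{1/6}$, and the cumulants of $Y_1'$ of orders 3 to 6 tend to zero. By Lyapunov's theorem $Y_1'\to N$ in distribution, where $N$ is standard normal. Since $E(Y_1'^6)\to15$, the variables $Y_1'^6$ are uniformly integrable. The Lindeberg theorem thus applies to the averages of $(Y_j',Y_j'^2,Y_j'^3)$, whose means are $(0,1,\gamma)+o(n^{-1/2})$. The delta method gives asymptotic variance $\operatorname{var}(N^3-3N)=6$. ∎

### S2. Expansion of the residual lengths

Put $y_j=\{dR_j(k)-T(1-k/n)\}/\omega$.

**Proposition S1.** *Under the assumptions of Theorem 1, $n^{-1}\|y-Y\|_1=O_p(\ell)$. If $\phi$ is twice continuously differentiable and $|\phi''(x)|\le C(1+|x|)$, then*

$$n^{-1}\sum_j\{\phi(y_j)-\phi(Y_j)\}=o_p(\ell).$$

*Proof.* For $k=0$ we have $y=Y$, so let $k\ge1$. Condition 2 gives $s=o(n^{1/6}\lambda_k)$. By passing to subsequences, we may assume that $n^{1/2}L$ either diverges or is bounded. In the bounded case, (S1) gives $T/n=o(\omega)$, and hence

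$$\omega\asymp s,\qquad\lambda_{k+1}=O(n^{-1/6}s)=o(\lambda_k).\tag{S3}$$

Let $z_i=(z_{i1},\ldots,z_{in})^{\mathrm T}$, $F=[z_1,\ldots,z_k]$ and $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)$. The Gram matrix is

$$G=\mathcal X\mathcal X^{\mathrm T}=TI+H,\qquad H=F\Lambda F^{\mathrm T}+W,\qquad W=\sum_{i>k}\lambda_i(z_iz_i^{\mathrm T}-I),$$

and $W$ is independent of $F$. Let $P$ project onto the column space of $F$, and let $\hat P$ project onto the span of the $k$ leading eigenvectors of $G$. With $Q=I-P$ and $\hat Q=I-\hat P$, the singular value decomposition gives $dR_j(k)=(G\hat Q)_{jj}$.

*Step 1: bounds on the noise.* The entries $W_{jl}$ with $j\le l$ are centred and uncorrelated, with variances at most $Cs^2$. Conditioning on $F$ gives

$$\|WP\|_F=O_p(n^{1/2}s),\qquad\|PWP\|_F=O_p(s),\qquad\|\operatorname{dg}(PW)\|_2=O_p(s).\tag{S4}$$

Next, let $x_i\in\mathbb R^r$ have jointly independent standardized entries with bounded fourth moments, and let $w_i\ge0$. Then

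$$\Big\|\sum_iw_i(x_ix_i^{\mathrm T}-I)\Big\|=O_p(r^{3/4}\|w\|_2+r\|w\|_4).\tag{S5}$$

Indeed, the diagonal part has Frobenius norm $O_p(r^{1/2}\|w\|_2)$. For the off-diagonal part $A$, expand $E\operatorname{tr}A^4$. Each cycle on four distinct indices contributes $\|w\|_4^4$. Each of the at most $2r^3$ other cycles contributes at most $\max_{j,l}E(A_{jl}^4)\le C\|w\|_2^4$. This proves (S5).

Split the sum defining $W$ according to whether $\lambda_i>n^{-1/6}\lambda_k$. By (S5), the part with the smaller variances has norm

$$O_p\{n^{3/4}s+n(n^{-1/6}\lambda_ks)^{1/2}\}=o_p(n\lambda_k).$$

The other part has $p\le n^{1/3}s^2/\lambda_k^2=o(n^{2/3})$ terms. Let $Z$ be the $n\times p$ matrix of their scores. Applying (S5) to its rows gives $\|Z^{\mathrm T}Z-nI\|=O_p(p^{3/4}n^{1/2}+pn^{1/4})=o_p(n)$. This part has norm at most $\lambda_{k+1}\max(\|Z\|^2,p)$, so

$$\|W\|\le n\lambda_{k+1}+o_p(n\lambda_k).\tag{S6}$$

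*Step 2: the leading eigenspace.* Since $F^{\mathrm T}F=nI+O_p(n^{1/2})$, (S4) shows that the compression of $H$ to the range of $P$ has all eigenvalues at least $n\lambda_k\{1-o_p(1)\}$. By Weyl's inequalities, $B=H\hat Q$ satisfies $\|B\|\le\|W\|$. By (S6) and Condition 2, the two spectra are separated by at least $cn\lambda_k$.

The sine theorem of Davis & Kahan (1970) bounds $\|\hat QP\|_F$ by $\|QHP\|_F$ divided by this separation. As $QHP=QWP$,

$$\delta:=\|\hat QP\|_F=\|Q\hat P\|_F=O_p\{s/(n^{1/2}\lambda_k)\}=o_p(n^{-1/3}).\tag{S7}$$

*Step 3: the diagonal.* Since $QH=QW$, we have the identity

$$G\hat Q=TQ+QWQ+T(P-\hat P)+(PB+QBP)-QW\hat PQ.\tag{S8}$$

Uniformly in $j$,

$$P_{jj}=n^{-1}\{1+O_p(n^{-1/2})\}\sum_{i\le k}z_{ij}^2,\tag{S9}$$

so the vector $(P_{jj}^{1/2})$ has $\ell_6$ norm $O_p(n^{-1/3})$. For any matrix $A$, the entry $|(PA)_{jj}|$ is at most $P_{jj}^{1/2}$ times the length of the $j$th column of $PA$. Hölder's inequality gives

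$$\|\operatorname{dg}(PA)\|_{3/2}\le O_p(n^{-1/3})\|PA\|_F.\tag{S10}$$

We bound the last three terms of (S8) in turn. First, $P-\hat P=P\hat Q-Q\hat PP-Q\hat PQ$. By (S10), (S7) and (S1),

$$T\|\operatorname{dg}(P-\hat P)\|_{3/2}=O_p\{T(n^{-1/3}\delta+\delta^2)\}=o_p(Tn^{-2/3})=o_p(\omega M).$$

Second, $\|PB\|_F\le\delta\|W\|$, so

$$\|\operatorname{dg}(PB+QBP)\|_{3/2}=O_p(n^{1/6}s)\,\|W\|/(n\lambda_k)=o_p(\omega M).$$

In the divergent case the last equality follows from (S6) and $n^{1/6}=o(M)$. In the bounded case it follows from (S6) and (S3). Third,

$$\|QW\hat PQ\|_*\le\|W\hat P\|_F\,\delta\le(\|WP\|_F+\|W\|\delta)\delta=O_p(n^{1/2}s)\,\delta=o_p(\omega M).$$

For the first two terms of (S8), we have $(QWQ)_{jj}=W_{jj}-2(PW)_{jj}+(PWP)_{jj}$, and $\|PWP\|_*=O_p(s)$. Replacing $P_{jj}$ by $n^{-1}\sum_{i\le k}z_{ij}^2$ changes $\operatorname{dg}(TQ)$ by $O_p(Tn^{-5/6})$ in $\ell_{3/2}$ norm, by (S9). Both errors are $o_p(\omega M)$. With $e=\operatorname{dg}(PW)/\omega$, we have shown that

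$$y=Y-2e+\varepsilon,\qquad\|e\|_2=O_p(1),\qquad\|\varepsilon\|_{3/2}=o_p(M).\tag{S11}$$

Hence $n^{-1}\|y-Y\|_1=O_p(n^{-1/2}+n^{-2/3}M)=O_p(\ell)$.

*Step 4: smooth functions.* Put $x=Y-2e$, so that $\|x\|_6=O_p(M)$. Since $|\phi'(t)|\le C(1+t^2)$, Hölder's inequality gives

$$\sum_j|\phi(y_j)-\phi(x_j)|\le C(n^{1/3}+\|x\|_6^2+\|\varepsilon\|_6^2)\|\varepsilon\|_{3/2}=o_p(M^3)=o_p(n\ell).$$

In the divergent case $\|e\|_{3/2}\le n^{1/6}\|e\|_2=o_p(M)$. We can then absorb $e$ into $\varepsilon$, which finishes that case.

In the bounded case $\max_j|Y_j|=O_p(n^{1/6})$, so Taylor's theorem gives

$$\sum_j\{\phi(x_j)-\phi(Y_j)\}=-2\sum_j\phi'(Y_j)e_j+O_p(n^{1/6}).$$

With probability tending to one, $\phi'(Y_j)$ equals $g_j=\phi'(Y_j)1(\Omega_j,\,|Y_j|\le n^{1/5})$ for all $j$. Here $|g_j|\le Cn^{2/5}$, and $E|g_j|^3\le C$ by Lemma S1(a). It remains to prove

$$\sum_{j,l}g_jP_{jl}W_{jl}=o_p(n^{1/2}s).\tag{S12}$$

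The terms with $j=l$ contribute $O_p(n^{2/5}s)$, because $\sum_jP_{jj}|W_{jj}|$ has mean $O(s)$. For the other terms, use $P=F(F^{\mathrm T}F)^{-1}F^{\mathrm T}$ and $n(F^{\mathrm T}F)^{-1}=O_p(1)$. It is then enough to bound $n^{-1}\sum_{j\ne l}h_{jl}$, where $h_{jl}=g_jz_{aj}z_{bl}W_{jl}$ and $a,b\le k$.

The variable $h_{jl}$ has conditional mean zero given all observations except the $l$th. Thus $E(h_{jl}h_{j'l'})=0$ unless $l=l'$ or $(j',l')=(l,j)$. We have $E(h_{jl}^2)\le Cn^{4/5}s^2$. For distinct $j,j',l$, the inequalities of Bessel and Hölder give

$$E(h_{jl}h_{j'l})=\sum_{i>k}\lambda_i^2\{E(g_1z_{a1}z_{i1})\}^2\le\lambda_{k+1}^2E(g_1^2z_{a1}^2)\le C\lambda_{k+1}^2.$$

The second moment of $n^{-1}\sum_{j\ne l}h_{jl}$ is therefore $O(n^{4/5}s^2+n\lambda_{k+1}^2)$. This is $o(ns^2)$ by (S3), which proves (S12). ∎

### S3. Proofs for §3.2

*Proof of Theorem 1.* Apply Proposition S1 with $\phi(x)=x,x^2,x^3$. Skewness is a smooth function of the first three moments near $(0,1,\gamma)$, and $\gamma$ is bounded. Hence $b_k$ differs from the sample skewness of the $Y_j$ by $o_p(\ell)$. Lemma S1(b) completes the proof. ∎

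We will use this consequence of Theorem 1(ii):

$$\text{if }n^{1/2}L_k\to\infty\text{ and }\pm\gamma_k\ge cL_k,\text{ then }n^{1/2}b_k\to\pm\infty\text{ in probability}.\tag{S13}$$

*Proof of Corollary 1.* Pass to a subsequence along which $n^{1/2}\gamma_k$ converges in $[-\infty,\infty]$. Apply Theorem 1(i) if the limit is finite and (S13) otherwise, and then use (3). The event $\hat m_D=m$ is the intersection of the rejections of $H_0,\ldots,H_{m-1}$ and the acceptance of $H_m$, which gives the criterion. ∎

*Proof of Corollary 2.* In a pervasive model $\sum_{i>m}\lambda_i^3=o(d^{3/2})$, and Condition 2 holds. Suppose $n^2=O(d)$. Then $\omega_k\asymp d$ for $k<m$, $\omega_m\asymp d/n$, and $L_k\asymp1$ for $k\le m$. The last sentence of Theorem 1 therefore applies. Moreover $\gamma_k\ge c$ for $k<m$ and $\gamma_m\le-c$, so (S13) gives consistency.

If $n^2=O(d)$ fails, take a subsequence along which $d/n^2\to0$ and $d$ is strictly increasing. Consider normal data with $m=1$, $\lambda_1=d$, $\lambda_2=\epsilon_dd^{1/2}$ and all other variances equal to one. Choose $\epsilon_d\to0$ with $\epsilon_d\gg n^{-1/6}+d^{1/2}/n+d^{-1/2}$ along the subsequence, and take $\lambda_2=1$ for other values of $d$. This is a pervasive model.

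Along the subsequence $T_1/n=o(\lambda_2)$, so $\gamma_1\ge cL_1$. Also $n^{1/2}L_1\ge cn^{1/2}\epsilon_d^3\to\infty$. By (S13), $H_1$ is rejected with probability tending to one. ∎

*Proof of Theorem 2.* For $k<m$ we have $T_k/n=T_m/n+o(\lambda_{k+1})$ and

$$\omega_k^3\gamma_k=\sum_{k<i\le m}\kappa_i\lambda_i^3-K_k(T_k/n)^3+\sum_{i>m}\kappa_i\lambda_i^3.\tag{S14}$$

The last sum is $O(d)$. If $n=O(d)$ it is $o(\lambda_m^3)$, since $\lambda_m^3\gg n^{-1/2}d^{3/2}$. Otherwise Condition 3 makes it at least $c\sum_{i>m}\lambda_i^3$.

In case (i), $K_k(T_k/n)^3\le(1-c)\kappa_m\lambda_m^3+o(\lambda_{k+1}^3)$. Hence (S14) gives $\gamma_k\ge cL_k$. Also $\omega_k^2\le C(\lambda_{k+1}^2+d)$, so $n^{1/2}L_k\ge n^{1/2}\lambda_{k+1}^3/\omega_k^3\to\infty$. By (S13), $\operatorname{pr}(\hat m_D<m)\to0$.

To find the probability of accepting $H_m$, we may pass to a subsequence along which one of the following holds.

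(a) $m\ge1$ and $d/n^{5/3}\to\infty$. Then $\sum_{i>m}\lambda_i^3=o\{(T_m/n)^3\}$, so $\gamma_m\le-cL_m$. Also $n^{1/2}L_m\asymp\min(n^{1/2},d^{3/2}n^{-5/2})\to\infty$. The acceptance probability tends to one, and $\Delta\to\infty$.

(b) $d/n\to0$. Then all $\kappa_i\ge c$, and $\gamma_m\ge cL_m\asymp d^{-1/2}$. The acceptance probability tends to zero, and $\Delta\to-\infty$.

(c) $n=O(d)$, and either $m=0$ or $d=O(n^{5/3})$. Then $n^{1/2}L_m=O(1)$ and $\omega_m^2\sim\sum_{i>m}v_i\lambda_i^2$. Hence $\Delta=O(1)$ and $(n/6)^{1/2}\gamma_m=-\Delta+o(1)$. By Theorem 1(i), the acceptance probability is $\Phi(q_\alpha+\Delta)+o(1)$.

This proves (i). In case (ii), $m\ge2$ and $T_m/n\ge c\lambda_m\gg n^{-1/6}d^{1/2}$. Thus $d\gg n^{5/3}$, and the last sum in (S14) is negligible. It follows that $\gamma_{m-1}\le-cL_{m-1}$. Since $\omega_{m-1}^2\le C\{(T_m/n)^2+d\}$, we also have $n^{1/2}L_{m-1}\to\infty$. By (S13), $H_{m-1}$ is accepted with probability tending to one. ∎

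### S4. Proof of Theorem 3

For independent copies $V_1,V_2,V_3$ of a variable $V$, put $\theta(V)=E\operatorname{sign}(V_1+V_2-2V_3)$.

**Lemma S2.** *Let $V=a_0N_0+\sum_{i=1}^ra_iN_i^2$, where the $N_i$ are independent standard normal variables, $r\ge1$ and $a_1,\ldots,a_r>0$. Then $\theta(V)>0$.*

*Proof.* For $t>0$ put $x_i=2a_it$. The characteristic function of $V_1+V_2-2V_3$ is $e^{\mathrm i\vartheta(t)}/J(t)$, where

$$\vartheta(t)=\sum_i(\arctan x_i-\tfrac12\arctan2x_i),\qquad J(t)=e^{3a_0^2t^2}\prod_i(1+x_i^2)^{1/2}(1+4x_i^2)^{1/4}.$$

We have $t\vartheta'(t)=\sum_i3x_i^3/\{(1+x_i^2)(1+4x_i^2)\}>0$. The function $w(t)=t\vartheta'(t)J(t)$ is strictly increasing. Indeed, its $i$th term is the strictly increasing function $3x_i^3(1+x_i^2)^{-1/2}(1+4x_i^2)^{-3/4}$ times a positive nondecreasing one. Fourier inversion and a change of variable give

$$\theta(V)=\frac2\pi\int_0^\infty\frac{\sin\vartheta(t)}{tJ(t)}\,dt=\frac2\pi\int_0^{\vartheta(\infty)}\frac{\sin u}{w\{\vartheta^{-1}(u)\}}\,du.$$

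The integral from zero of the sine against a positive strictly decreasing function is positive. ∎

*Step 1: convergence of the statistic.* Suppose $Y_1$ converges in distribution to a variable $V$ with a continuous law. By Proposition S1 and the law of large numbers, the empirical law of the $y_j$ converges weakly in probability to that of $V$. By (4), $U_k$ and $\hat\varsigma_k^2$ are, up to $O(n^{-1})$, integrals against products of this empirical law. The integrands are bounded and almost everywhere continuous under the limit law. Hence both quantities converge in probability to their population values. In particular $U_k\to\theta(V)$, while $\hat\varsigma_k$ is bounded.

In part (i) with $k<m$, the limit $V$ is a standardized version of $\sum_{k<i\le m}\sigma_i^2N_i^2$. By Lemma S2, $p_k^R\to0$ in probability.

Now let $k=m$. Put $a=T/(n\omega)$ if $m\ge1$, and $a=0$ otherwise, and pass to a subsequence along which $a$ converges. If the limit is positive, Lyapunov's theorem shows that $-Y_1$ converges to a shifted variable of the form in Lemma S2. Then $p_m^R\to1$ in probability. Also $n^2=O(d)$, so $\Delta\to\infty$, as required.

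In Steps 2 and 3 we assume $a\to0$. Then $\omega^2\sim\sum_{i>m}v_i\lambda_i^2\asymp d$, $\ell\to0$, and $Y_1\to N(0,1)$ in distribution.

*Step 2: linearization.* Let $\psi(x)=4\Phi(5^{-1/2}x)-2\Phi(2^{1/2}x)-1$. We claim that

$$U_m=n^{-1}\sum_j\psi(y_j)+o_p(\ell).\tag{S15}$$

Put $\hat f(t)=n^{-1}\sum_je^{\mathrm ity_j}$, $g(t)=e^{-t^2/2}$ and $D=\hat f-g$. Up to $O(n^{-1})$, $U_m$ is the integral of the sign function against the law with characteristic function $\hat f(t)^2\hat f(-2t)$. The average in (S15) is its integral against the signed measure with Fourier transform

$$g(t)^2g(2t)+2D(t)g(t)g(2t)+g(t)^2D(-2t).$$

This measure has mass one and a density bounded by an absolute constant. The two transforms differ by at most $2|D(t)|^2+|D(2t)|^2$.

We apply Esseen's inequality (Petrov, 1975, Ch. V). For such a pair of measures, with transforms $f_1$ and $f_2$, it bounds the uniform distance between their distribution functions by $C\int_0^\tau|f_1-f_2|\,dt/t+C/\tau$. It therefore suffices to prove, for each fixed $K$, that

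$$\int_0^{K/\ell}|D(t)|^2\,\frac{dt}t=o_p(\ell).\tag{S16}$$

Let $t_0=\ell^{-1/8}$. For $t\le t_0$, use

$$|D(t)|\le tn^{-1}\|y-Y\|_1+\Big|n^{-1}\sum_je^{\mathrm itY_j}-Ee^{\mathrm itY_1}\Big|+|Ee^{\mathrm itY_1}-g(t)|.$$

The first term is $tO_p(\ell)$, and the second has mean square at most $t^2/n$. The third is at most $CLt^3$, by Lindeberg's replacement argument. This range contributes $O_p(\ell^2t_0^6)=o_p(\ell)$.

For $t_0\le t\le K/\ell$, we compare $y$ with

$$\tilde y_j=\omega^{-1}\{(TQ+QWQ)_{jj}-T(1-m/n)\}=\omega^{-1}\Big\{\sum_{i>m}\lambda_i(Qz_i)_j^2-T(1-m/n)\Big\}.$$

If $m=0$ then $\tilde y=y$. Otherwise the last three terms of (S8) have bounded rank, so their nuclear norm is $O\{(T+\|W\|)\delta\}$. Here $\delta=O_p\{(nd)^{-1/2}\}$ by (1) and (S7), and $\|W\|\le\|W\|_F=O_p(nd^{1/2})$. Since $d/n\to\infty$, we get $\|y-\tilde y\|_1=o_p(1)$. The empirical characteristic function $\tilde f$ of $\tilde y$ thus differs from $\hat f$ by at most $t\,o_p(n^{-1})$. As $K/\ell\le Kn^{1/2}$, this difference contributes $o_p(n^{-1})$ to (S16).

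Given $F$, and for $j\ne l$, the difference $\tilde y_j-\tilde y_l$ is a sum over $i>m$ of independent terms. Rosenthal's inequality bounds the conditional $L^6$ norm of $(Qz_i)_j-z_{ij}$ by $CP_{jj}^{1/2}$, and $\max_jP_{jj}=o_p(1)$. Uniformly in $j\ne l$, the terms therefore have total variance at least $c$ and total absolute third central moment at most $Cd^{-1/2}$.

A variable with variance $v$ and absolute third central moment $\eta$ has squared characteristic-function modulus at most $1-vt^2+C\eta|t|^3$, by symmetrization and Taylor's theorem. Multiplying these bounds and using $t=o(d^{1/2})$ gives

$$E\{|\tilde f(t)|^2\mid F\}\le n^{-1}+e^{-ct^2}.$$

The second range thus contributes $O_p(n^{-1}\log n+e^{-ct_0^2})=o_p(\ell)$. This proves (S16), and hence (S15).

*Step 3: mean and variance.* By Proposition S1, we may replace $y_j$ by $Y_j$ in (S15). Replacing the noise terms of $Y_1$ by normal variables with the same variances changes $E\psi(Y_1)$ by $O(d^{-1/2})=o(\ell)$. Let $N'$ be the sum of these normal variables, so that $\operatorname{var}(N')\to1$.

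The function $\Psi(x)=E\psi(N'+x)$ is odd and has bounded derivatives, and $\Psi'''(0)\to E\psi'''(N)=(3\pi)^{-1/2}$. Expand $E\Psi(-a\sum_{i\le m}\xi_{i1})$ to third order, and use $\gamma_m=-a^3K_m+O(d^{-1/2})$. This gives

$$E\psi(Y_1)=(3\pi)^{-1/2}\gamma_m/6+o(\ell).$$

Two centred jointly normal variables with correlation $r$ have signs whose product has mean $(2/\pi)\arcsin r$. It follows that

$$\varsigma^2:=E\psi(N)^2=(2/\pi)\{4\arcsin(1/6)-4\arcsin(1/3)+\arcsin(2/3)\},$$

so that $\rho=(18\pi\varsigma^2)^{-1/2}$. By Step 1, $\hat\varsigma_m\to\varsigma$ in probability.

Finally, $(n/6)^{1/2}\gamma_m=-\Delta\{1+o(1)\}$ and $n^{1/2}\ell=O(1+|\Delta|)$. The central limit theorem for the bounded variables $\psi(Y_j)$ gives

$$n^{1/2}U_m/\hat\varsigma_m=Z_n-\rho\Delta+o_p(1+|\Delta|),$$

where $Z_n\to N(0,1)$ in distribution. This proves part (i).

*Step 4: the counterexample.* The functional $\theta$ is continuous in total variation, and $\theta(-\chi_1^2)<0$ by Lemma S2. Let $V_0$ be $x-\chi_1^2$ conditioned to be positive, with $x$ so large that $\theta(V_0)<0$. Put $V=V_0+x'I$, where $I$ is an independent Bernoulli variable with mean $\epsilon$.

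For small enough $\epsilon$, we have $\theta(V)<0$ whatever the value of $x'$. The third central moment of $V$ is that of $V_0$ plus $x'^3\epsilon(1-\epsilon)(1-2\epsilon)$, so it is positive for large $x'$.

Take $\lambda_1=d$, normal noise with unit variances, and $z_{1j}$ distributed as $\{V/E(V)\}^{1/2}$ with an independent symmetric sign. This is a pervasive model. For $k=0$, $Y_1$ converges in distribution to the standardized version of $V$, which has a continuous law. Step 1 gives $p_0^R\to1$ in probability, proving part (ii). ∎

### S5. Diagonals of randomly rotated matrices

Let $O$ be uniformly distributed on $SO(n)$. For $a\in\mathbb R^n$ with $\sum_ia_i=0$, put

$$A(a)=2^{-1/2}nO\operatorname{diag}(a)O^{\mathrm T},\qquad f_q(a)=\sum_jA_{jj}(a)^q,\qquad\zeta(a)=\frac{f_3(a)-Ef_3(a)}{(6n)^{1/2}}.$$

Part (c) below uses the approach to normal approximation through eigenfunctions of the Laplacian; see Meckes (2009) and Fulman & Röllin (2011).

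**Lemma S3.** *(a) We have*

$$Ef_2(a)=\frac{n^2}{n+2}\|a\|_2^2,\qquad Ef_3(a)=\frac{2^{3/2}n^3}{(n+2)(n+4)}\sum_ia_i^3.$$

*(b) If $\|a\|_2,\|a'\|_2\le1$, then $E|f_2(a)-Ef_2(a)|^4\le Cn^2$ and $E|\zeta(a)-\zeta(a')|^4\le C\|a-a'\|_2^4$.*

*(c) If $\|a\|_2=1$ and $\|a\|_\infty\to0$, then $\zeta(a)\to N(0,1)$ in distribution.*

*Proof.* A row of $O$ has the law of $g/\|g\|_2$ for a standard normal vector $g$, and this ratio is independent of $\|g\|_2$. Since $\sum_ia_ig_i^2=\sum_ia_i(g_i^2-1)$, comparing moments gives (a). It also gives $E|A_{jj}(a)|^q\le C_q\|a\|_2^q$ for every $q\ge1$. By polarization, the same bound holds for off-diagonal entries.

The Poincaré inequality on $SO(n)$ states that $\operatorname{var}(f)\le Cn^{-1}E\|\nabla f\|_F^2$ (Meckes, 2019, Ch. 5). Applying it to $f$ and to $(f-Ef)^2$ gives

$$E|f-Ef|^4\le Cn^{-2}E\|\nabla f\|_F^4.$$

The entry $A_{jj}(a)$ depends only on the $j$th row of $O$. Its squared gradient is $2n^2\sum_ia_i^2O_{ji}^2$, whose $L^q$ norm is at most $C_qn\|a\|_2^2$. Let $f$ be $\sum_jA_{jj}(a)A_{jj}(a')$ or $\sum_jA_{jj}(a)A_{jj}(a')A_{jj}(a'')$, with unit vectors as arguments. Hölder's inequality gives $E\|\nabla f\|_F^4\le Cn^4$, so

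$$E|f-Ef|^4\le Cn^2.\tag{S17}$$

Part (b) follows by multilinearity.

For (c), write $A=A(a)$. Let $\partial_{jl}$ be differentiation along left multiplication of $O$ by rotations of the $(j,l)$ plane. Then

$$\partial_{jl}A_{jj}=2A_{jl},\qquad\partial_{jl}A_{ll}=-2A_{jl},\qquad\partial_{jl}A_{jl}=A_{ll}-A_{jj},$$

so $\partial_{jl}f_3=6A_{jl}(A_{jj}^2-A_{ll}^2)$. Put $\mathcal L=\sum_{j<l}\partial_{jl}^2$. Using $\operatorname{tr}A=0$, we obtain

$$\mathcal Lf_3=-6(n+4)f_3+24\sum_jA_{jj}(A^2)_{jj}.$$

The last sum equals $2^{-1/2}n\sum_jA_{jj}(a)A_{jj}(a^*)$, where $a_i^*=a_i^2-1/n$ and $\|a^*\|_2\le\|a\|_\infty$. By (S17), its standard deviation is $o(n^{3/2})$. Since $E\mathcal Lf_3=0$, it follows that $\zeta+\mathcal L\zeta/\{6(n+4)\}\to0$ in $L^2$. Integration by parts now gives, uniformly in $t$,

$$E(\zeta e^{\mathrm it\zeta})=\mathrm it\,E(\Gamma e^{\mathrm it\zeta})+o(1),\qquad\Gamma=\frac1{n(n+4)}\sum_{j<l}A_{jl}^2(A_{jj}^2-A_{ll}^2)^2.$$

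The first four rows of $O$ have the law of $(Z^{\mathrm T}Z)^{-1/2}Z^{\mathrm T}$, where $Z$ is an $n\times4$ standard normal matrix. By Lyapunov's theorem, the entries $A_{jl}$ with $j\le l\le4$ converge jointly to independent centred normal variables. Their variances are $1$ on the diagonal and $1/2$ off it, and the moment bounds give convergence of all moments.

By exchangeability, $E\Gamma\to1$ and $E\Gamma^2\to1$. The characteristic function $h$ of $\zeta$ therefore satisfies $h'(t)=-th(t)+o(1)$ uniformly on compact sets. Hence $h(t)\to e^{-t^2/2}$. ∎

### S6. Proof of Theorem 4

Define $F,\Lambda,W,T,s$ as in §S2 with $k=m$. The assumptions give $s^2\asymp d$. Put $u=n^{1/2}s$, so that $u=o(T)$ and $\beta=(4/3)^{1/2}T^3/(nu^3)$. Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $G$, and put $\nu_i=\mu_i-T$.

*Step 1: reduction to the eigenvalues.* The law of $G$ is orthogonally invariant. We may therefore take $G=O\operatorname{diag}(\mu)O^{\mathrm T}$, with $O$ uniform and independent of $\mu$. Let $a^{(k)}$ be the centred version of

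$$x^{(k)}=(-T,\ldots,-T,\nu_{k+1},\ldots,\nu_n),$$

and let $\bar a^{(k)}=a^{(k)}/\|a^{(k)}\|_2$. The centred residual lengths are a positive multiple of $\operatorname{dg}A(\bar a^{(k)})$.

Apply Lemma S3 conditionally on $\mu$, with a union bound over $k$ for $f_2$. Uniformly in $k<n$,

$$(n/6)^{1/2}b_k=\{1+o_p(1)\}\Big\{\zeta(\bar a^{(k)})+\theta_n\sum_i(\bar a_i^{(k)})^3\Big\},\tag{S18}$$

where $\theta_n\sim(4n/3)^{1/2}$ is nonrandom.

We also need a maximal inequality. If $E|S_l-S_k|^4\le(\sum_{k<i\le l}w_i)^2$ for all $k<l$, with $w_i\ge0$, then $\operatorname{pr}(\max_k|S_k-S_0|>x)\le C(\sum_iw_i)^2x^{-4}$ (Billingsley, 1999, Theorem 10.2). Here $\|a^{(k)}-a^{(l)}\|_2^2\le\sum_{k<i\le l}\mu_i^2$. So if $V$ is a function of $\mu$ with $\|a^{(k)}\|_2^2\le V$ for $k_0\le k\le k_1$, Lemma S3(b) gives

$$\operatorname{pr}\Big\{\max_{k_0\le k\le k_1}\big|\zeta(V^{-1/2}a^{(k)})-\zeta(V^{-1/2}a^{(k_0)})\big|>x\;\Big|\;\mu\Big\}\le\frac C{x^4V^2}\Big(\sum_{k_0<i\le k_1}\mu_i^2\Big)^2.\tag{S19}$$

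*Step 2: the noise eigenvalues.* For a unit vector $x$, Bernstein's inequality gives $\operatorname{pr}(|x^{\mathrm T}Wx|>t)\le2\exp\{-c\min(t^2/d,t)\}$. A $1/4$-net of the sphere with at most $9^n$ points then gives $E\|W\|^q\le C_qu^q$. Direct calculation gives

$$E\operatorname{tr}W=0,\qquad E\operatorname{tr}W^2=(n+1)u^2,\qquad E\operatorname{tr}W^3=O(n^3d)=o(nu^3).$$

The squared gradient of $\operatorname{tr}W^q$ with respect to the scores is

$$4q^2\sum_{i>m}\lambda_i^2\|W^{q-1}z_i\|_2^2\le Cn\|W\|^{2q-2}(T+\|W\|).$$

The Gaussian Poincaré inequality bounds the variance by the mean of this quantity, so $\operatorname{var}(\operatorname{tr}W^q)=O(u^{2q})$ for $q\le3$.

For $i>m$, $\nu_i$ lies between the $i$th and $(i-m)$th largest eigenvalues of $W$. Hence $|\nu_i|\le\|W\|$, and $\sum_{i>k}\nu_i^q=\operatorname{tr}W^q+O(k\|W\|^q)$ for $k\ge m$. For any $k_1=o(n)$, uniformly in $m\le k\le k_1$, the first three power sums of $x^{(k)}$ are thus

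$$-kT+o_p(nu),\qquad kT^2+nu^2\{1+o_p(1)\},\qquad-kT^3+o_p(nu^3).$$

Centring, and using $k=o(n)$ and $u=o(T)$, we obtain

$$\|a^{(k)}\|_2^2=(kT^2+nu^2)\{1+o_p(1)\},\qquad\sum_i(a_i^{(k)})^3=-kT^3\{1+o_p(1)\}+o_p(nu^3).\tag{S20}$$

*Step 3: the tests with $k<m$.* Let $m\ge1$. Since $m=o(n)$, we have $\|F^{\mathrm T}F/n-I\|=o_p(1)$. Weyl's inequality and the assumption on $\lambda_m$ then give

$$\nu_m=n\lambda_m\{1+o_p(1)\},\qquad n\|W\|^3=o_p(\nu_m^3).\tag{S21}$$

For $k<m$, Hölder's inequality shows that centring changes $x^{(k)}$ in $\ell_3$ norm by at most

$$n^{-2/3}\|x^{(k)}\|_1\le(m/n)^{2/3}\|x^{(k)}\|_3+n^{1/3}\|W\|=o_p(\|x^{(k)}\|_3).$$

With $S_k=\sum_{k<i\le m}\nu_i^3$, it follows that, uniformly in $k<m$,

$$\sum_i(a_i^{(k)})^3=S_k-kT^3+o_p(S_k+kT^3).\tag{S22}$$

Put $V_*=(m-1)T^2+n\|W\|^2$ and $V_k=V_*+\sum_{k<i\le m}\nu_i^2$. Then $\|a^{(k)}\|_2^2\le V_k$ for $k<m$.

In case (ii), $\nu_m^3\le(1-c)(m-1)T^3$. For $k=m-1$, the sum (S22) is therefore at most $-c(m-1)T^3$. Also $V_{m-1}\le2V_*$, and (S21) gives $V_*^3/\{(m-1)T^3\}^2=o_p(n)$. By (S18), $n^{1/2}b_{m-1}\to-\infty$ in probability. This proves (ii).

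In case (i), $(m-1)T^3\le(1-c)\nu_m^3$, so (S22) is at least $cS_k$. Divide $\{0,\ldots,m-1\}$ into the intervals

$$I_r=\{k<m:2^rV_*\le V_k<2^{r+1}V_*\}\qquad(r=0,1,\ldots).$$

Put $N_0=N_1=V_*^3/\nu_m^6$, and $N_r=|I_r|+|I_{r-1}|$ for $r\ge2$. By (S21), $N_0\le Cm+o_p(n)$, so $\sum_rN_r=o_p(n)$. We claim that

$$S_k\ge c(2^{r+1}V_*)^{3/2}N_r^{-1/2}\qquad(k\in I_r).\tag{S23}$$

For $r\le1$ this follows from $S_k\ge\nu_m^3$. For $r\ge2$, let $l\le m$ be the first index after $k$ with $V_l<2^{r-1}V_*$, which exists because $V_m=V_*$. Then $l-k\le N_r$ and $\sum_{k<i\le l}\nu_i^2\ge2^{r-1}V_*$. Hölder's inequality gives (S23).

For $k\in I_r$, put $\tilde a^{(k)}=(2^{r+1}V_*)^{-1/2}a^{(k)}$, which has norm at most one. By (S22) and (S23), there is a constant $c_0>0$ such that

$$\theta_n\sum_i(\tilde a_i^{(k)})^3\ge2c_0(n/N_r)^{1/2}.$$

If $k_0\le k_1$ are the endpoints of $I_r$, then $\sum_{k_0<i\le k_1}\mu_i^2\le2V_{k_0}$. Hence (S19), together with Lemma S3(b) for $a'=0$, gives

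$$\operatorname{pr}\Big\{\max_{k\in I_r}|\zeta(\tilde a^{(k)})|>c_0(n/N_r)^{1/2}\;\Big|\;\mu\Big\}\le C(N_r/n)^2.$$

These bounds sum to $o_p(1)$ over the nonempty intervals. The last factor in (S18) is homogeneous of degree three in its vector argument. When it is positive, passing from $\tilde a^{(k)}$ to $\bar a^{(k)}$ can therefore only increase it. Thus $\min_{k<m}n^{1/2}b_k\to\infty$ in probability, and $\operatorname{pr}(\hat m_D<m)\to0$.

*Step 4: the tests with $k\ge m$.* To prove the uniform statement in (i), it suffices to consider sequences $k_1\ge m$ such that $k_1\beta\to x\in[0,\infty]$. Note that $n\beta\asymp(d/n)^{3/2}\to\infty$.

Suppose $x<\infty$. Then $k_1=o(n)$, and $k_1T^2/(nu^2)=O(u/T)\to0$. By (S20), uniformly in $m\le k\le k_1$,

$$\|a^{(k)}\|_2^2=nu^2\{1+o_p(1)\},\qquad\theta_n\sum_i(\bar a_i^{(k)})^3=-k\beta+o_p(1).$$

Apply (S19) with $V=2nu^2$. Since $\sum_{m<i\le k_1}\mu_i^2=o_p(V)$, we get $\zeta(\bar a^{(k)})=\zeta(\bar a^{(m)})+o_p(1)$ uniformly over the same range.

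Also $\|\bar a^{(m)}\|_\infty=o_p(1)$, because $mT^2=o(nu^2)$ and $\|W\|=O_p(u)$. By Lemma S3(c), $\zeta(\bar a^{(m)})$ is asymptotically standard normal. Hence

$$\min_{m\le k\le k_1}(n/6)^{1/2}b_k\to N(-x,1)$$

in distribution. By (3) and Step 3, $\operatorname{pr}(\hat m_D\le k_1)\to\Phi(q_\alpha+x)$.

Suppose $x=\infty$, and take $k=\max[m,\min\{k_1,\lceil(n/\beta)^{1/2}\rceil\}]$. Then $m\le k\le k_1$, $k=o(n)$ and $k\beta\to\infty$. By (S20),

$$\theta_n\sum_i(\bar a_i^{(k)})^3\le-c\min\{k\beta,(n/k)^{1/2}\}\to-\infty.$$

Since $\zeta(\bar a^{(k)})=O_p(1)$, (S18) gives $\operatorname{pr}(\hat m_D\le k_1)\to1$. This proves the uniform approximation. Taking $k=m$ in it, and using $\beta\asymp d^{3/2}n^{-5/2}$, gives the criterion for consistency. ∎
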